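\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,geometry,natbib}
\usepackage{algorithm,algpseudocode,hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xb}{\overline X}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad}

\title{Sharp Stability of Cox Regression on Synthetic Survival Data: From the Exact Modulus of Continuity to Calibrated Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generators of survival data are judged by distributional distances, but their output is used to fit Cox models. Liu, Zhao and Li recently proved that the Cox coefficient is Lipschitz in total variation and in Wasserstein distance. They require both the true law and the generator to have nondegenerate risk sets and, for the Wasserstein bound, bounded time densities. We remove these conditions and determine the exact order of the modulus of continuity at a given true law, over all generators on a bounded covariate space. In total variation, the coefficient is Lipschitz if and only if the cumulative event hazard is finite. In Wasserstein distance, our upper bound is matched by a lower bound under a covariate overlap condition. For generator error $\eps$, the sharp order is $\eps^{1/2}$ under administrative censoring, $\eps^{2/3}$ under uniform censoring and $\eps\log(1/\eps)$ for exponential times. Under administrative censoring, one condition on the generator's latest events restores the linear rate for the coefficient and its sandwich covariance. We also extend corrected inference to weakly consistent generators and give a calibration that reproduces the original estimate to order $1/m$ from $m$ synthetic records. This lowers the synthetic sample size needed for the best known agreement rate of Wald statistics from $n^2$ to $n$.
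\end{abstract}

\tableofcontents

\section{Introduction}

Generative models such as SurvivalGAN \citep{norcliffe} produce censored records that can be shared in place of patient data. Theory for generative models usually bounds a distance between the learned and true distributions, such as total variation (TV) or the Wasserstein distance $W_1$. The analyst who receives the records reports hazard ratios and $p$-values. It is therefore important to know how large an error in these quantities a given distributional error can cause.

\citet{liu} studied this question for the Cox model. Their central stability result, Theorem~3, states that
\begin{equation}\label{eq:old}
\|\beta(P)-\beta(P_0)\|\le C\,W_1(P,P_0),
\end{equation}
and their results on covariance, variance correction and calibration build on it. The bound requires both the truth $P_0$ and the generator $P$ to keep a fixed fraction of subjects at risk at the horizon $\tau$, and to have a bounded time density before $\tau$. Neither property of $P$ follows from closeness in $W_1$. The first excludes every generator with continuous times, and the second excludes every generator with rounded times. The first also excludes true laws with uniform censoring on $[0,\tau]$ or with unlimited follow-up.

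We determine what holds without these conditions. The answer depends on the end of follow-up. Suppose that $P_0$ satisfies all the conditions of \citet{liu} and has event density bounded below near $\tau$. Moving the last $\sqrt\eps$ of the events to $\tau$ has cost of order $\eps$. At almost no further cost, subjects censored at $\tau$ can be moved just ahead of these events according to their covariates. The coefficient then changes by order $\sqrt\eps$. We identify all mechanisms of this kind, which gives matching upper and lower bounds.

We then turn to inference. The calibrated Wald statistic of \citet{liu} differs from the original one by $O_p(r_n+n^{-1/2}+\sqrt{n/m})$, where $r_n$ is the generator's rate and $n,m$ are the original and synthetic sample sizes. We use the fact that censoring an event at its own time leaves every risk set unchanged. Calibration of the sample thus becomes a linear problem, and the last term improves to $\sqrt n/m$.

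Our contributions are the following.\\
\textbf{Exact moduli of continuity.} We find the order of the TV modulus at every identified $P_0$, and the order of the $W_1$ modulus at every such $P_0$ with covariate overlap (Theorem~\ref{thm:mod}). A closed form covers the usual censoring designs (Theorem~\ref{thm:closed}).\\
\textbf{Linear transfer under one endpoint condition.} In \eqref{eq:old} and its covariance analogue, the density and risk-set conditions on the generator can be replaced by a bound on its event mass near $\tau$. For the coefficient, the dependence on this bound is sharp (Theorem~\ref{thm:lin}).\\
\textbf{Inference with fewer conditions and fewer records.} Corrected inference needs no density or risk-set condition (Theorem~\ref{thm:corr}). After our calibration, the ordinary Wald test on $m=n$ synthetic records is valid and agrees asymptotically with the original test (Theorem~\ref{thm:cal}).

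Section~\ref{sec:back} fixes notation and reviews earlier work. Section~\ref{sec:stab} presents the stability theory, and Section~\ref{sec:inf} treats inference. Section~\ref{sec:dis} discusses limitations. All proofs are in Appendix~\ref{app}.

\section{Background and Related Work}\label{sec:back}

\subsection{Problem Setup and Notation}

A record is $D=(X,Y,\Delta)$, with covariates $X$, observed time $Y$ and event indicator $\Delta$. Covariates lie in a compact set $\mathcal X\subset\{x\in\mathbb R^p:\|x\|\le K\}$. Times lie in $\mathbb T=[0,\tau]$, or in $[0,\infty)$ if $\tau=\infty$. Let $\mathcal P$ be the set of \emph{all} laws on $\mathcal X\times\mathbb T\times\{0,1\}$. As in \citet{liu}, $W_1$ uses the cost $\|x-x'\|+|y-y'|+|\delta-\delta'|$.

The original data are $n$ independent draws from $P_0$, with empirical law $P_n$. A generator is a random element $\widehat P_n$ of $\mathcal P$. Given the data and the generator, the synthetic sample consists of $m$ independent draws from $\widehat P_n$, with empirical law $\widehat P_{n,m}$.

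For $P\in\mathcal P$, define the at-risk probability, the event measure and the cumulative event hazard by
\[
G_P(t)=P(Y\ge t),\qquad F_P(A)=P(Y\in A,\Delta=1),\qquad \Lambda_P(t)=\int_{[0,t]}\frac{dF_P}{G_P}.
\]
We drop the subscript when $P=P_0$. Positive constants $c,C$ may change between occurrences. They depend only on $P_0$, the record space and the constants in the assumptions. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{Related Work}

\noindent\textbf{Transfer of distributional accuracy.}
The closest work is \citet{liu}. We adopt their formulation and their route from score bounds to coefficient bounds. Their Theorems~2--4 are special cases of Theorems~\ref{thm:mod} and~\ref{thm:lin} below, and they give no lower bounds for the modulus. For the partially linear model, \citet{wang} subsequently obtained sharp transfer rates. Those rates are worst-case over classes in which both laws have smooth conditional means. Our rates concern censored data, hold at a fixed true law, and allow an arbitrary generator.

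\noindent\textbf{Sensitivity of Cox regression.}
The influence function and the sandwich covariance are due to \citet{reid} and \citet{linwei}. \citet{sasieni} studied Cox-type estimators off the model, including their bias over infinitesimal neighborhoods. \citet{bednarski} modified the partial likelihood to make it robust, and \citet{jin} proposed a distributionally robust fit. We study the unmodified coefficient. Its $W_1$ modulus can be governed by an interaction between moved events and moved risk sets, which an influence function does not capture.

\noindent\textbf{Inference from synthetic data.}
The standard-error factor $\sqrt{1+m/n}$ goes back to \citet{raab}. \citet{decruyenaere} combined it with debiasing of deep generators, and \citet{liu} combined it with an exponential tilt for the Cox model. \citet{awan} showed, for parametric models, that the released sample can itself be made to preserve an estimator. Our calibration has the same aim. It borrows linear calibration weights \citep{ds} and the rounding argument of balanced sampling \citep{dt}.

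\section{Sharp Stability Theory for Cox Regression}\label{sec:stab}

\subsection{Cox Model Setup}

Let $S_P(\beta,t)=\E_P[\ind(Y\ge t)e^{\beta^\top X}]$. If $G_P(t)>0$, the \emph{risk-set law} at $t$ has density $\ind(Y\ge t)e^{\beta^\top X}/S_P(\beta,t)$ with respect to $P$. Denote the mean of $X$ under this law by $\Xb_P(\beta,t)$. Define
\begin{align*}
U_P(\beta)&=\E_P[\Delta\{X-\Xb_P(\beta,Y)\}],&J_P(\beta)&=-\nabla U_P(\beta),\\
B_P(\beta)&=\E_P[\Delta\{X-\Xb_P(\beta,Y)\}^{\otimes2}],&V_P(\beta)&=\E_P[\xi_{P,\beta}(D)^{\otimes2}],
\end{align*}
where
\[
\xi_{P,\beta}(D)=\Delta\{X-\Xb_P(\beta,Y)\}-e^{\beta^\top X}\int_{[0,Y]}\frac{X-\Xb_P(\beta,t)}{S_P(\beta,t)}\,dF_P(t).
\]
These quantities are defined for every $P\in\mathcal P$, and they treat ties by Breslow's convention. The coefficient $\beta(P)$ is the unique root of $U_P$, if there is one. The sandwich covariance $\Sigma(P)$ is $J_P^{-1}V_PJ_P^{-1}$ evaluated at $\beta(P)$. We do not assume proportional hazards or independent censoring. The following assumption is in force throughout.

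\begin{assumption}[Identification]\label{a:id}
There is $\beta_0$ such that $U_{P_0}(\beta_0)=0$ and $J_{P_0}(\beta_0)$ is positive definite.
\end{assumption}

Put $\mu(t)=\Xb_{P_0}(\beta_0,t)$ if $G(t)>0$, and $\mu(t)=\mu(0)$ otherwise.

Our first tool measures how much a coupling alters risk sets. Take a coupling of $D\sim P_0$ and $D'\sim P$, with independent copies $(D_1,D_1')$ and $(D_2,D_2')$. Write $\E_i$ for integration over the $i$th copy, and set
\begin{align*}
e_1&=\E_2\big[\|X_2-X_2'\|+|\ind(Y_2\ge Y_1)-\ind(Y_2'\ge Y_1')|\big],\\
\rho(P)&=\inf_{\text{couplings}}\E\Big[\|X_1-X_1'\|+|\Delta_1-\Delta_1'|+\Delta_1\Delta_1'\min\Big\{1,\frac{e_1}{G(Y_1)}\Big\}\Big].
\end{align*}

\begin{lemma}[Coupling inequality]\label{lem:coup}
If $P\in\mathcal P$ and $\rho=\rho(P)\le c$, then $\beta(P)$ and $\Sigma(P)$ exist, and
\[
\|\beta(P)-\beta_0\|\le C\rho,\qquad \|\Sigma(P)-\Sigma(P_0)\|\le C\rho\log(e+1/\rho).
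\]
The logarithm can be omitted if $\inf_{\mathbb T}G>0$. If $F$ has no atoms, then $\rho(P)\to0$ whenever $P\to P_0$ weakly.
\end{lemma}

\subsection{Exact Modulus of Continuity of $\beta$}

For $0<\eps\le1$, let
\[
\omega_{W}(\eps)=\sup\big\{\min(1,\|\beta(P)-\beta_0\|):P\in\mathcal P,\ W_1(P,P_0)\le\eps\big\},
\]
where the minimum is read as $1$ if $\beta(P)$ does not exist. Define $\omega_{\mathrm{TV}}$ in the same way.

The TV modulus is governed by a truncated cumulative hazard,
\[
L(\eps)=\E_{P_0}\Big[\frac{\Delta}{\max\{G(Y),\eps\}}\Big].
\]
It satisfies $P_0(\Delta=1)\le L(\eps)\le1+\log(1/\eps)$, and it increases to $\Lambda(\tau)$ as $\eps\downarrow0$.

The $W_1$ modulus also involves movements in time. An \emph{$\eps$-displacement} is a $\mathbb T$-valued variable $Y'$, defined jointly with $(Y,\Delta)$ under $P_0$, such that $\E|Y'-Y|\le\eps$. Its \emph{flux} $\varphi(t)=\E|\ind(Y'\ge t)-\ind(Y\ge t)|$ is the mass that crosses time $t$. Define
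\begin{equation}\label{eq:Omega}
\Omega(\eps)=\sup_{Y'}\ \E\Big[\Delta\|\mu(Y')-\mu(Y)\|+\Delta\min\Big\{1,\frac{\eps+\varphi(Y')}{G(Y')}\Big\}\Big],
\end{equation}
where the supremum is over $\eps$-displacements. A minimum of this form equals $1$ when its denominator vanishes. The three parts of \eqref{eq:Omega} describe moving an event to a different risk set, changing covariates within a risk set, and changing its membership.

Reordering subjects with identical covariates need not affect the score. The $W_1$ lower bound therefore needs some variation in the covariates.

\begin{assumption}[Covariate overlap]\label{a:ov}
There are a unit vector $v$ and $\eta>0$ such that both sets
\[
A_\pm=\{x\in\mathcal X:\pm v^\top(x-\mu(t))\ge\eta\text{ for all }t\}
\]
satisfy $P_0(X\in A_\pm\mid Y,\Delta)\ge\eta$ almost surely.
\end{assumption}

The assumption holds if $P_0(X\in\cdot\mid Y,\Delta)\ge cP_0(X\in\cdot)$, because $v^\top\mu(t)$ then stays away from both ends of the support of $v^\top X$. An example is a Cox model with a finite baseline cumulative hazard $H_0$ and censoring independent of the covariates and event time. There the conditional density of $X$, relative to its marginal law, is proportional to $\exp\{\Delta\beta_0^\top x-H_0(Y)e^{\beta_0^\top x}\}$. The assumption also holds, for any law of $(Y,\Delta)$, if one covariate is independent of the rest of the record.

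\begin{theorem}[Exact moduli of continuity]\label{thm:mod}
The following hold for $0<\eps\le1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Total variation.} $\omega_{\mathrm{TV}}(\eps)\asymp\eps L(\eps)$. In particular, $\beta$ is TV-Lipschitz at $P_0$ if and only if $\Lambda(\tau)<\infty$. Moreover, $\rho(P)\le C\eps L(\eps)$ whenever $d_{\mathrm{TV}}(P,P_0)\le\eps$.
\item \textbf{Wasserstein distance.} $\omega_W(\eps)\le C\Omega(\eps)$. Under Assumption~\ref{a:ov},
\[
\omega_W(\eps)\asymp\Omega(\eps),
\]
and $\beta$ is $W_1$-continuous at $P_0$ if and only if $F$ has no atoms.
\end{enumerate}
\end{theorem}

Neither part restricts the time distribution of $P_0$ or of the generator. Part~(i) replaces the risk-set condition in Theorem~2 of \citet{liu} by a necessary and sufficient condition on $P_0$ alone.

\subsection{Closed Form of the Wasserstein Modulus}

We now solve the variational problem \eqref{eq:Omega} for laws whose hazard may diverge at either end of follow-up. Let $s(t)=\min(1,\tau-t)$.

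\begin{assumption}[Hazard growth]\label{a:haz}
On $[0,\tau)$, $G$ is positive and $Y$ has a density $f$ under $P_0$. For some $k\in(0,1]$ and $M\ge1$,
\[
f(t)/G(t)\le M\{t^{k-1}+1/s(t)\},\qquad 0<t<\tau.
\]
Any mass at $\tau$ is censored. If $k<1$, then also $F([0,z])\ge z^k/M$ for all small $z$.
\end{assumption}

Every true law allowed in \eqref{eq:old} satisfies this assumption with $k=1$.

\begin{theorem}[Closed form]\label{thm:closed}
Under Assumption~\ref{a:haz}, for $0<\eps\le1$,
\[
\Omega(\eps)\asymp\eps^{2k/(k+1)}+\eps L(\eps)+\Gamma(\eps),\qquad
\Gamma(\eps)=\inf_{0<u\le1}\Big\{\frac\eps u+F(\{t:s(t)<u\})\Big\}.
\]
Moreover, $\rho(P)\le C\Omega(\eps)$ whenever $W_1(P,P_0)\le\eps$.
\end{theorem}

The three terms come from early events, small risk sets and events near the horizon. Table~\ref{tab} evaluates them. For instance, uniform censoring gives $F(s<u)\asymp u^2$, so that $\Gamma(\eps)\asymp\eps^{2/3}$. The simulation in Section~5.2 of \citet{liu} uses a Weibull baseline of shape $0.7$ and uniform censoring. With bounded covariates, that design has exact exponent $2/3$.

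\begin{table}[h]
\centering\small
\caption{Exact order of $\omega_W(\eps)$ as $\eps\downarrow0$ under Assumption~\ref{a:ov}. The last three rows are Cox models with censoring independent of the covariates and event time.}\label{tab}
\begin{tabular}{ll}
\toprule
True law & Order\\
\midrule
Bounded density, $G(\tau)>0$, no events near $\tau$ & $\eps$\\
Bounded density, $G(\tau)>0$, event density bounded below near $\tau$ & $\eps^{1/2}$\\
Constant baseline hazard, censoring survival function $(1-t/\tau)^b$, $b>0$ & $\eps^{(b+1)/(b+2)}$\\
Weibull baseline of shape $\gamma>0$, censoring uniform on $[0,\tau]$ & $\eps^{\min\{2/3,\,2\gamma/(\gamma+1)\}}$\\
Constant baseline hazard, exponential censoring, $\tau=\infty$ & $\eps\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Linear Stability under an Endpoint Condition}

The second row of Table~\ref{tab} shows that \eqref{eq:old} is false without some condition on the generator. It is enough to control the generator near $\tau$, at scales above $\eps$.

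\begin{theorem}[Stability of $\beta$ and $\Sigma$ under an endpoint condition]\label{thm:lin}
Suppose that $\tau<\infty$, $G(\tau)>0$, $F(\{\tau\})=0$, and that under $P_0$ the time $Y$ has density at most $M$ on $[0,\tau)$, where $M\ge1$. Let $0<\eps\le c$ and $N\ge1$. If $P\in\mathcal P$ satisfies
\begin{equation}\label{eq:end}
W_1(P,P_0)\le\eps,\qquad P(\Delta=1,\,Y>\tau-u)\le Nu\quad\text{for all }u\ge\eps,
\end{equation}
then
\[
\|\beta(P)-\beta_0\|+\|\Sigma(P)-\Sigma(P_0)\|\le C\min(N\eps,\sqrt\eps).
\]
Conversely, suppose also that Assumption~\ref{a:ov} holds, the density of $F$ is bounded below near $\tau$, and $N\ge2M$. Then some $P$ satisfying \eqref{eq:end} has $\|\beta(P)-\beta_0\|\ge c\min(N\eps,\sqrt\eps)$. The constants do not depend on $N$.
\end{theorem}

The generators in Theorems~3 and~4 of \citet{liu} satisfy the endpoint condition with $N=M$. Theorem~\ref{thm:lin} gives the same linear rate for generators that have tied event times, unbounded densities or no mass at $\tau$, as long as $N$ stays bounded.

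\section{Inference from Synthetic Data}\label{sec:inf}

\subsection{Validity of the Variance Correction}

An unrestricted generator calls for sampling theory that is uniform over $\mathcal P$. Expansions at a fixed law are classical \citep{ag,linwei,sasieni}. The next lemma supplies the uniformity.

\begin{lemma}[Uniform sampling bounds]\label{lem:samp}
Let $\widetilde P$ be the empirical law of $m$ independent draws from $P$. Uniformly over $P\in\mathcal P$ and nonrandom $\beta$ in a bounded set,
\[
U_{\widetilde P}(\beta)=\E_{\widetilde P}\,\xi_{P,\beta}+o_p(m^{-1/2}),
\]
and each of $J_{\widetilde P}-J_P$, $B_{\widetilde P}-B_P$ and $V_{\widetilde P}-V_P$ is $O_p(m^{-1/2})$ at $\beta$.
\end{lemma}

\begin{assumption}[Consistent generator]\label{a:gen}
$\rho(\widehat P_n)\to0$ in probability, and $\Sigma_{jj}(P_0)>0$ for the tested coordinate $j$.
\end{assumption}

By Theorem~\ref{thm:mod}, TV consistency implies the first requirement. By Lemma~\ref{lem:coup}, weak consistency suffices when $F$ has no atoms. Following \citet{liu}, let $c_n=\|U_{\widehat P_n}\{\beta(P_n)\}\|$ and $s_{n,m}=(n^{-1}+m^{-1})^{1/2}$.

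\begin{theorem}[Corrected inference]\label{thm:corr}
Suppose that Assumption~\ref{a:gen} holds, $n,m\to\infty$ and $c_n=o_p(s_{n,m})$. Then
\[
\frac{\beta_j(\widehat P_{n,m})-\beta_{0,j}}{s_{n,m}\,\Sigma_{jj}(\widehat P_{n,m})^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{theorem}

This is the validity statement in Theorem~5 of \citet{liu}, without their risk-set and density conditions on either law.

\subsection{Calibration of the Synthetic Sample}

Even from a perfectly calibrated law, $m$ independent draws give a coefficient that fluctuates by order $\sqrt{n/m}$ original standard errors. Algorithm~\ref{alg} therefore calibrates the sample. It uses the original data only through $\beta(P_n)$, and it changes no covariate and no time.

\begin{algorithm}[h]
\caption{Calibration by censoring}\label{alg}
\begin{algorithmic}[1]
\Require Synthetic records $(X_i,Y_i,\Delta_i)_{i\le m}$ with empirical law $\widetilde P=\widehat P_{n,m}$, and $q=\beta(P_n)$.
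\State For $i\in\mathcal E=\{i:\Delta_i=1\}$, compute $R_i=X_i-\Xb_{\widetilde P}(q,Y_i)$.
\State Find an optimal vertex of the linear program
\[
\min_{z\in[0,1]^{\mathcal E}}\ \frac1m\sum_{i\in\mathcal E}z_i\{1+\Lambda_{\widetilde P}(Y_i)\}
\quad\text{subject to}\quad\sum_{i\in\mathcal E}(1-z_i)R_i=0.
\]
\State Set $\Delta_i=0$ for every $i$ with $z_i=1$.
\Ensure The modified records, with empirical law $\overline P_{n,m}$.
\end{algorithmic}
\end{algorithm}

For the hypothesis $\beta_{0,j}=b_j^0$, define
\[
Z_{\mathrm{real},j}=\frac{\beta_j(P_n)-b_j^0}{\{\Sigma_{jj}(P_n)/n\}^{1/2}},\qquad
Z_{\mathrm{cal},j}=\frac{\beta_j(\overline P_{n,m})-b_j^0}{\{\Sigma_{jj}(\overline P_{n,m})/n\}^{1/2}}.
\]

\begin{theorem}[Inferential fidelity after calibration]\label{thm:cal}
Suppose that Assumption~\ref{a:gen} holds, $B_{P_0}(\beta_0)$ is positive definite and $n,m\to\infty$. Let $\sigma_n\to0$ satisfy
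$\|\beta(\widehat P_n)-\beta_0\|+\|\Sigma(\widehat P_n)-\Sigma(P_0)\|=O_p(\sigma_n)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Coefficient and cost.} With probability tending to one, $\|\beta(\overline P_{n,m})-\beta(P_n)\|\le C/m$. The fraction of records changed is $O_p(\sigma_n+n^{-1/2}+m^{-1/2})$.
\item \textbf{Agreement of tests.} Under the null hypothesis,
\[
Z_{\mathrm{cal},j}-Z_{\mathrm{real},j}=O_p\big(\sigma_n+n^{-1/2}+\sqrt n/m\big).
\]
The two-sided $p$-values agree at the same rate. In particular, $Z_{\mathrm{cal},j}\xrightarrow{d}N(0,1)$ if $m/\sqrt n\to\infty$.
\end{enumerate}
\end{theorem}

In the setting of \citet{liu}, Theorem~\ref{thm:lin} gives $\sigma_n=r_n$. Their Theorem~6 needs $m/n\to\infty$ for agreement, and $m$ of order $n^2$ to make the sampling term $O(n^{-1/2})$. Here $m/\sqrt n\to\infty$ and $m=n$ suffice, respectively. When $m=n$, $Z_{\mathrm{cal},j}$ is the ordinary sandwich Wald statistic of the released data.

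The condition on $B_{P_0}(\beta_0)$ takes the place of the covariance and differentiability conditions in their Theorem~7. It is automatic under a correctly specified model, where $B_{P_0}(\beta_0)=J_{P_0}(\beta_0)$. It also holds if the law of $X$ given $(Y,\Delta=1)$ is not confined to a hyperplane.

\section{Discussion}\label{sec:dis}

The accuracy that a generator can guarantee for Cox regression depends on the censoring design. A small $W_1$ error can produce a coefficient error of much larger order, and under administrative censoring this requires an accumulation of synthetic events near the horizon. Several questions remain.

\noindent\textbf{Unbounded covariates.}
Some restriction on the generator's covariates is necessary. Let $\tau<\infty$ and $\beta_0\ne0$, and contaminate $P_0$ with mass $e^{-\sqrt R}$ at the record $(R\beta_0,\tau,0)$. As $R\to\infty$ the $W_1$ error vanishes, but this record dominates every risk set for $\beta$ near $\beta_0$, so the score has no root there. We have not determined the modulus under tail conditions weaker than boundedness.

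\noindent\textbf{The covariance.}
Our lower bounds concern $\beta$. We do not claim that the logarithm in the covariance bound of Lemma~\ref{lem:coup} is necessary.

\noindent\textbf{Scope of the calibration.}
Algorithm~\ref{alg} targets one prespecified model and slightly lowers the event rate. Its guarantees are asymptotic with $p$ fixed, and we have not evaluated it numerically.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary Bounds}

The facts below hold for every $P\in\mathcal P$. The parameter $\beta$ ranges over a fixed bounded set, so $S_P(\beta,t)\asymp G_P(t)$.

\step{Tails.}
The set $\{t:G_P(t)\le u\}$ is an upper interval, so
\begin{equation}\label{eq:rank}
P\{G_P(Y)\le u\}\le u.
\end{equation}
We also have
\begin{equation}\label{eq:iter}
\int_{[t,\infty)}G_P\,d\Lambda_P=F_P([t,\infty))\le G_P(t).
\end{equation}
Applying \eqref{eq:iter} repeatedly gives
\[
\E_P\Lambda_P(Y)^l\le l!\int_{t_1\le\dots\le t_l}G_P(t_l)\,d\Lambda_P(t_l)\cdots d\Lambda_P(t_1)\le l!.
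\]
Together with the definition of $\xi$, this yields
\begin{equation}\label{eq:xi}
\|\xi_{P,\beta}(D)\|+\|\nabla_\beta\xi_{P,\beta}(D)\|\le C\{1+\Lambda_P(Y)\},\qquad \E_Pe^{\Lambda_P(Y)/2}\le2.
\end{equation}
The matrix $J_P$ is the $F_P$-integral of the risk-set covariance of $X$, so $0\preceq J_P\preceq K^2I$. The $\beta$-derivatives of risk-set moments are bounded. Hence $U_P,J_P,B_P,V_P$ are bounded and Lipschitz in $\beta$, uniformly in $P$.

\step{Ratios.}
For nonnegative variables $a,a'$ with positive means, adding and subtracting $a'/\E a$ shows that
\begin{equation}\label{eq:ratio}
\E\Big|\frac a{\E a}-\frac{a'}{\E a'}\Big|\le2\min\Big\{1,\frac{\E|a-a'|}{\E a}\Big\}.
\end{equation}
Only one of the two denominators appears on the right.

\step{Roots.}
Let $\kappa=\lambda_{\min}\{J_{P_0}(\beta_0)\}$ and $\|b-\beta_0\|\le1$. Then
\begin{equation}\label{eq:root}
J_P(b)\succeq\tfrac\kappa2I,\quad \|U_P(b)\|\le c\quad\Longrightarrow\quad\beta(P)\text{ exists and }\|\beta(P)-b\|\le\tfrac4\kappa\|U_P(b)\|.
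\end{equation}
Indeed, $J_P\succeq\kappa I/4$ on a ball of fixed radius about $b$. On that ball,
\[
(\beta-b)^\top U_P(\beta)\le\|\beta-b\|\,\|U_P(b)\|-\kappa\|\beta-b\|^2/4,
\]
which is negative on the boundary if $c$ is small. The concave function with gradient $U_P$ thus has an interior maximizer, and the same inequality bounds its distance from $b$. It is the only root, by global concavity and local strict concavity. Conversely, whenever $\beta(P)$ exists,
\begin{equation}\label{eq:conv}
\|U_P(b)\|\le K^2\|\beta(P)-b\|.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:coup} (Coupling inequality)}

\begin{proof}
Fix a coupling, and let $\rho$ denote the expectation in the definition of $\rho(P)$. It suffices to prove the bounds for this value and take the infimum.

\step{Step 1: Score and information.}
Let $w_{12}=\ind(Y_2\ge Y_1)e^{\beta^\top X_2}/S_{P_0}(\beta,Y_1)$, and define $w_{12}'$ likewise from $P$ and the primed records. Then $\E_2w_{12}=\E_2w_{12}'=1$. By \eqref{eq:ratio} and $w_{12}\le C/G(Y_1)$,
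\begin{equation}\label{eq:w}
\E_2|w_{12}-w_{12}'|+\E_2[w_{12}\|X_2-X_2'\|]\le C\min\{1,e_1/G(Y_1)\}.
\end{equation}
The first two risk-set moments of $P_0$ at $Y_1$ and of $P$ at $Y_1'$ therefore differ by at most a constant times the right side. Use this when $\Delta_1=\Delta_1'=1$, and use boundedness when $\Delta_1\ne\Delta_1'$. At every $\beta$ in the bounded set,
\begin{equation}\label{eq:UJB}
\|U_P-U_{P_0}\|+\|J_P-J_{P_0}\|+\|B_P-B_{P_0}\|\le C\rho.
\end{equation}
The bound on $\beta(P)$ follows from \eqref{eq:root}.

\step{Step 2: Covariance.}
Write $\xi=\xi_{P_0,\beta}(D_2)$ and $\xi'=\xi_{P,\beta}(D_2')$. We have
\[
\xi=\Delta_2\{X_2-\Xb_{P_0}(\beta,Y_2)\}-\E_1\big[\Delta_1w_{12}\{X_2-\Xb_{P_0}(\beta,Y_1)\}\big],
\]
and similarly for $\xi'$. In the difference of the second terms, integrate over the second copy first and apply \eqref{eq:w}. This gives $\E\|\xi-\xi'\|\le C\rho$. With $T=\|\xi\|+\|\xi'\|$, for every $x>0$,
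\[
\|V_P-V_{P_0}\|\le\E[\|\xi-\xi'\|T]\le Cx\rho+\E[T^2\ind(T>x)].
\]
By \eqref{eq:xi}, the last term is at most $Ce^{-cx}$. Take $x=C\log(e+1/\rho)$. Step~1 and Lipschitz continuity in $\beta$ then give the bound on $\Sigma$.

Now suppose that $G\ge a>0$. Let $\Lambda^*$ be the restriction of the measure $\Lambda_P$ to $\{G_P<a/2\}$, and let $\pi=F_P(G_P<a/2)$. Since $e_1\ge|G(Y_1)-G_P(Y_1')|$, we have $\pi\le2\rho/a$. By \eqref{eq:iter}, $\E\Lambda^*(Y_2')=\pi$ and $\E\Lambda^*(Y_2')^2\le2\pi$. Also $\|\xi-\xi'\|\le T\le C\{1+\Lambda^*(Y_2')\}$. Hence
\[
\E[\|\xi-\xi'\|T]\le C\E\|\xi-\xi'\|+C\E[\Lambda^*(Y_2')\{1+\Lambda^*(Y_2')\}]\le C\rho.
\]

\step{Step 3: Weak convergence.}
By Skorokhod's representation, choose couplings with $D'\to D$ almost surely. If $F$ has no atoms, then $\Pr(\Delta_1=1,Y_1=Y_2)=0$, so $\Delta_1e_1\to0$ almost surely. Since $G(Y_1)>0$ almost surely, dominated convergence gives $\rho\to0$.
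\end{proof}

\subsection{Proof of Theorem~\ref{thm:mod} (Exact moduli of continuity)}

\begin{proof}
All scores and risk-set means are evaluated at $\beta_0$. For an $\eps$-displacement $Y'$, put
\[
I(Y')=\E[\Delta\min\{1,(\eps+\varphi(Y'))/G(Y')\}].
\]
Taking $Y'=Y$ gives $\Omega(\eps)\ge\eps L(\eps)\ge c\eps$. It therefore suffices to prove the upper bounds for small $\eps$.

\step{Step 1: Upper bounds.}
If $d_{\mathrm{TV}}(P,P_0)\le\eps$, use a maximal coupling. On $\{D_1=D_1'\}$ we have $e_1\le C\eps$. Thus $\rho(P)\le C\eps L(\eps)$, and Lemma~\ref{lem:coup} applies.

If $W_1(P,P_0)\le\eps$, use an optimal coupling. Its time component $Y'$ is an $\eps$-displacement. As in \eqref{eq:w}, inequality \eqref{eq:ratio} gives
\begin{equation}\label{eq:mean}
\|\Xb_P(t)-\mu(t)\|\le C\min\{1,(\eps+\varphi(t))/G(t)\}\qquad\text{if }G_P(t)>0.
\end{equation}
Since $U_{P_0}=0$,
\[
\|U_P\|\le C\eps+\E[\Delta\|\mu(Y')-\mu(Y)\|]+CI(Y')\le C\Omega(\eps).
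\]
Suppose that $F$ has no atoms. By Lemma~\ref{lem:coup} and \eqref{eq:UJB}, $\omega_W(\eps)\to0$, and the hypotheses of \eqref{eq:root} hold at $b=\beta_0$ for small $\eps$. Hence $\omega_W(\eps)\le C\Omega(\eps)$.

Suppose instead that $F$ has an atom of mass $a$ at $t_0$. If $t_0>0$, move half of it slightly earlier, so that the other half sees flux $a/2$. If $t_0=0$, move all of it to a slightly later time, where it sees flux $a$. In both cases $\Omega(\eps)\ge a^2/4$ for all $\eps$. The upper bound is then trivial, and discontinuity will follow from the lower bound.

\step{Step 2: A linear lower bound.}
Let $u_W(\eps)$ and $u_{\mathrm{TV}}(\eps)$ be the suprema of $\|U_P\|$ over the two balls of radius $\eps$. By \eqref{eq:conv} and $\|U_P\|\le2K$, we have $\omega_W\ge cu_W$ and $\omega_{\mathrm{TV}}\ge cu_{\mathrm{TV}}$.

Let $x_+$ and $x_-$ maximize and minimize the first coordinate over $\mathcal X$. Their first coordinates differ, by Assumption~\ref{a:id}. Let $x$ be one of them that differs from $\mu(0)$. Choose $t_1$ with $P_0(Y\le t_1)\ge1/2$. For a small constant $\theta$, move mass $\theta\eps$ from $\{Y\le t_1\}$ to the point $(x,0,\delta)$. The two laws given by $\delta=0,1$ lie in both balls and have the same risk sets. Their scores differ by $\theta\eps\{x-\mu(0)+O(\theta\eps)\}$. Hence
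\begin{equation}\label{eq:linlow}
\min\{u_W(\eps),u_{\mathrm{TV}}(\eps)\}\ge c\eps.
\end{equation}

\step{Step 3: Changing the covariates of the latest records.}
Fix an $\eps$-displacement $Y'$, drawn conditionally independently of $X$ given $(Y,\Delta)$. Let $G'(t)=\Pr(Y'\ge t)$. Let $E$ be the event that $Y'$ lies in its top $\eps$ fraction, with ties broken at random. Then $\Pr(E,Y'\ge t)=\min\{\eps,G'(t)\}$. Let $Q^\pm$ be the law of $(X,Y',\Delta)$ with $X$ replaced by $x_\pm$ on $E$.

The first coordinate of $\Xb_{Q^\pm}(t)$ is $(1-a_\pm)\bar x+a_\pm x_{\pm,1}$. Here $\bar x\in[x_{-,1},x_{+,1}]$ is the common weighted mean outside $E$, and $a_\pm\ge c\min\{1,\eps/G'(t)\}$. The difference between the two values is
\[
a_+(x_{+,1}-\bar x)+a_-(\bar x-x_{-,1})\ge c\min\{1,\eps/G'(t)\}.
\]
The two laws have the same event measure, and their values of $\E[\Delta X]$ differ by at most $2K\eps$. Therefore
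\begin{equation}\label{eq:cov}
\|U_{Q^+}-U_{Q^-}\|\ge c\,\E[\Delta\min\{1,\eps/G'(Y')\}]-2K\eps.
\end{equation}
For $Y'=Y$, both laws are within TV distance $\eps$ of $P_0$. Then \eqref{eq:linlow} and \eqref{eq:cov} give $\eps L(\eps)\le Cu_{\mathrm{TV}}(\eps)$, which proves~(i). For general $Y'$, both laws are within $W_1$ distance $K'\eps$ of $P_0$, where $K'=1+2K$.

\step{Step 4: Moving records according to their covariates.}
From now on use Assumption~\ref{a:ov}. By extra randomization, choose events $E_\pm\subset\{X\in A_\pm\}$, each of conditional probability exactly $\eta$ given $(Y,\Delta,Y')$. For a sign $\sigma$, let $P^\sigma$ be the law obtained by replacing $Y$ with $Y'$ on
\[
(E_\sigma\cap\{Y'>Y\})\cup(E_{-\sigma}\cap\{Y'<Y\}).
\]
Both laws are within $W_1$ distance $\eps$ of $P_0$. They have the same value of $\E[\Delta X]$ and the same event measure
\[
F^*=(1-\eta)F+\eta\Pr(Y'\in\cdot\,,\Delta=1).
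\]
Fix $t$ and consider the expectation of $\sigma\ind(Y\ge t)e^{\beta_0^\top X}v^\top\{X-\mu(t)\}$. It is zero under $P_0$. In passing to $P^\sigma$, each record that enters the risk set at $t$ has $X\in A_\sigma$, and each record that leaves it has $X\in A_{-\sigma}$. Either change raises the integrand by at least $c$, and these changes have total probability $\eta\varphi(t)$. Also $S_{P^\sigma}(t)\le C\{G(t)+\varphi(t)\}$. Thus, for $F^*$-almost every $t$,
\[
\sigma v^\top\{\Xb_{P^\sigma}(t)-\mu(t)\}\ge\frac{c\,\varphi(t)}{G(t)+\varphi(t)}\ge\frac c2\min\Big\{1,\frac{\varphi(t)}{G(t)}\Big\}.
\]
Adding over the two signs and integrating against $F^*$ gives
\begin{equation}\label{eq:flux}
v^\top(U_{P^-}-U_{P^+})\ge c\,\E[\Delta\min\{1,\varphi(Y')/G(Y')\}].
\end{equation}
Since $G'\le G+\varphi$, separating the cases $\varphi\ge G$ and $\varphi<G$ shows that
\[
\min\{1,(\eps+\varphi)/G\}\le\min\{1,\varphi/G\}+2\min\{1,\eps/G'\}.
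\]
By \eqref{eq:linlow}--\eqref{eq:flux}, every $\eps$-displacement therefore satisfies
\begin{equation}\label{eq:I}
I(Y')\le Cu_W(K'\eps).
\end{equation}

\step{Step 5: Moving events between risk sets.}
Fix a coordinate $l$ and a sign $\sigma$. Let $Y''=Y'$ if $\sigma\{\mu_l(Y')-\mu_l(Y)\}>0$, and let $Y''=Y$ otherwise. This is an $\eps$-displacement. If $P$ is the law of $(X,Y'',\Delta)$, then \eqref{eq:mean} gives
\[
-\sigma U_{P,l}\ge\E\big[\Delta\,(\sigma\{\mu_l(Y')-\mu_l(Y)\})_+\big]-CI(Y'').
\]
Sum over $l$ and $\sigma$ and apply \eqref{eq:I}. We obtain $\Omega(\eps)\le Cu_W(K'\eps)$.

Finally, carrying out a displacement only with probability $\theta$ multiplies its cost and its flux by $\theta$. Hence $\Omega(\theta\eps)\ge\theta^2\Omega(\eps)$ for $0<\theta\le1$. Taking $\theta=1/K'$ gives $\Omega(\eps)\le Cu_W(\eps)\le C\omega_W(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed} (Closed form)}

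\begin{proof}
It suffices to consider small $\eps$.

\step{Step 1: A common majorant.}
For an $\eps$-displacement, put
\[
I^+=\E\Big[\Delta\min\Big\{1,\frac{\eps+\varphi(Y')+|G(Y')-G(Y)|}{G(Y)}\Big\}\Big].
\]
The expectation in \eqref{eq:Omega} is at most $CI^+$. Indeed, if $G(Y')<G(Y)/2$, the minimum in $I^+$ is at least $1/2$. Otherwise $1/G(Y')\le2/G(Y)$, and \eqref{eq:ratio} gives $\|\mu(Y')-\mu(Y)\|\le C|G(Y')-G(Y)|/G(Y)$.

For a coupling of cost at most $\eps$, inserting $\ind(Y_2\ge Y_1')$ in the definition of $e_1$ gives
\begin{equation}\label{eq:e}
e_1\le\eps+|G(Y_1')-G(Y_1)|+\varphi(Y_1').
\end{equation}
Thus $\rho(P)\le\eps+I^+$. Both upper bounds follow once we bound $I^+$.

\step{Step 2: Upper bound.}
Let $d=|Y'-Y|$, and let $\nu$ be the law of $Y$. Define
\[
\psi(t)=\Pr(|Y-t|\le2d),\qquad a(y,r)=\int_{t>0,\ |t-y|\le r}t^{k-1}\,dt.
\]
Then $\int\psi\le4\eps$ and $\int_0^\infty\psi(t)t^{k-1}dt=\E a(Y,2d)$. If an independent second record crosses $Y_1'$, then $|Y_2-Y_1|\le d_1+d_2\le2\max(d_1,d_2)$. With $\mathcal I=[Y-2d,Y+2d]\cap\mathbb T$, it follows that
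\[
\varphi(Y')+|G(Y')-G(Y)|\le2\nu(\mathcal I)+\psi(Y).
\]
Fix $u\in(0,1]$. Events with $s(Y)<u$ or $d\ge u/4$ contribute at most $F(s<u)+4\eps/u$ to $I^+$. For the other events, $s\ge u/2$ on $\mathcal I$, so
\[
H:=\int_{\mathcal I}f/G\le Ma(Y,2d)+8Md/u\le C,\qquad \nu(\mathcal I)/G(Y)\le He^H\le CH.
\]
Moreover,
\[
\E\Big[\ind\{s(Y)\ge u\}\frac{\psi(Y)}{G(Y)}\Big]\le M\int_0^\infty\psi(t)\Big(t^{k-1}+\frac1u\Big)dt\le M\E a(Y,2d)+\frac{4M\eps}u.
\]
Consequently $I^+\le\eps L(\eps)+F(s<u)+C\eps/u+C\E a(Y,2d)$.

Put $z=\eps^{1/(k+1)}$. We always have $a(y,r)\le(2r)^k/k$. If $r\le z/2$ and $y\ge z$, we also have $a(y,r)\le2r(z/2)^{k-1}$. These bounds give
\[
a(y,r)\le C\{z^k\ind(y<z)+rz^{k-1}\}\qquad\text{for all }y,r\ge0.
\]
Since $\Pr(Y<z)\le Cz^k$, we get $\E a(Y,2d)\le C(z^{2k}+\eps z^{k-1})\le C\eps^{2k/(k+1)}$. Taking the infimum over $u$ completes the upper bound.

\step{Step 3: Lower bound.}
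We know that $\Omega(\eps)\ge\eps L(\eps)\ge c\eps$, which also covers the first term when $k=1$. If $k<1$, move event mass $z^k/M$ from $[0,z)$ to $z$. The cost is at most $\eps$, and $\varphi(z)=z^k/M$. Hence $\Omega(\eps)\ge z^{2k}/M^2$.

Let $\gamma=\Gamma(\eps)$. We may assume $\gamma>2\eps$, which forces $\tau<\infty$. For $u=2\eps/\gamma$, the definition of $\Gamma$ gives $F(s<u)\ge\gamma/2$. Move event mass $\gamma/4$ from $\{s<u\}$ to $\tau$, at cost at most $\eps/2$. Move all mass originally at $\tau$ earlier, by a positive amount at most $\eps/2$. Then $\varphi(\tau)\ge G(\tau)$, so $\Omega(\eps)\ge\gamma/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin} (Stability under an endpoint condition)}

\begin{proof}
\textbf{Step 1: Upper bound.}\quad
Theorem~\ref{thm:closed} with $k=1$ and $u=\sqrt\eps$ gives $\rho(P)\le C\sqrt\eps$. For the other bound, take an optimal coupling and let $d_i=|Y_i'-Y_i|$. On $[0,\tau]$, the function $G$ is $M$-Lipschitz and bounded below. By \eqref{eq:e},
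\[
\rho(P)\le C\eps+C\Pr(\Delta_1=\Delta_1'=1,\ \text{record 2 crosses }Y_1').
\]
On this event $Y_1<\tau$ almost surely. If also $Y_2<\tau$, we use $|Y_1-Y_2|\le2\max(d_1,d_2)$. By independence and the density bound, this case has probability at most $8M\eps$. If $Y_2=\tau$, crossing requires $Y_1'>\tau-d_2$. By \eqref{eq:end}, this case has probability at most $N\E(d_2+\eps)\le2N\eps$. Hence $\rho(P)\le CN\eps$, and Lemma~\ref{lem:coup} applies without the logarithm.

\step{Step 2: Lower bound.}
Let $\gamma=\theta\min(N\eps,\sqrt\eps)$ for a small constant $\theta\le1/2$. Move the last $\gamma$ of the event mass to $\tau$, at cost at most $C\gamma^2\le\eps/2$. Move the censoring atom slightly earlier. For this displacement, the laws $P^\pm$ of \eqref{eq:flux} satisfy
\[
P^\pm(\Delta=1,Y>\tau-u)\le Mu+\gamma\le Nu\qquad(u\ge\eps).
\]
Their scores at $\beta_0$ differ by at least $c\gamma$. Their coefficients exist by Step~1, and \eqref{eq:conv} completes the proof.
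\end{proof}

\subsection{Proof of Lemma~\ref{lem:samp} (Uniform sampling bounds)}

\begin{proof}
In this proof $G,F,\Lambda,S,\Xb,\xi$ refer to $P$, and tildes refer to $\widetilde P$. Constants depend only on $K$, $p$ and the bound on $\beta$. By \eqref{eq:rank}, $\E_PG(Y)^{-7/8}\le8$.

\step{Step 1: A weighted empirical bound.}
We use a standard peeling argument; see \citet{sw} for weighted empirical processes. For bounded $g$, symmetrization, Doob's maximal inequality and \eqref{eq:rank} give
\[
\E\sup_{t:\,G(t)\le u}\big|(\E_{\widetilde P}-\E_P)[g(D)\ind(Y\ge t)]\big|\le C\sqrt{u/m}.
\]
Multiply by $(u/2)^{-1/4}$ and sum over $u=2^{-l}$, $l\ge0$. We obtain a random variable $\zeta$ with $\E\zeta\le Cm^{-1/2}$ such that
\begin{equation}\label{eq:zeta}
\big|(\E_{\widetilde P}-\E_P)[g(D)\ind(Y\ge t)]\big|\le\zeta\,G(t)^{1/4}\qquad\text{for all }t,
\end{equation}
where $g$ is $\Delta$ or any entry of $e^{\beta^\top X}X^{\otimes l}$, $l=0,1,2$.

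Put $b(t)=\zeta G(t)^{-3/4}$ and $A(t)=\E_{\widetilde P}[\ind(Y\ge t)e^{\beta^\top X}\{X-\Xb(t)\}]$. Then $\|A\|+|\widetilde S-S|\le CbS$. Where $\widetilde S>0$,
\[
\Xb_{\widetilde P}-\Xb=\frac A{\widetilde S}=\frac AS-\frac A{\widetilde S}\cdot\frac{\widetilde S-S}S,\qquad \Big\|\frac A{\widetilde S}\Big\|\le2K.
\]
It follows that
\begin{equation}\label{eq:b}
\|\Xb_{\widetilde P}-\Xb\|\le C\min(1,b),\qquad\|A/\widetilde S-A/S\|\le Cb\min(1,b)\le Cb^{7/6}.
\end{equation}
The first bound holds in the same way for the second risk-set moments. Since $\E_{\widetilde P}\,b(Y)=O_p(m^{-1/2})$, we may replace the empirical risk-set moments in $J_{\widetilde P}$ and $B_{\widetilde P}$ by those of $P$. What remains are averages of bounded independent variables. This proves the claims for $J$ and $B$.

\step{Step 2: Score expansion.}
By the definitions,
\[
U_{\widetilde P}-\E_{\widetilde P}\,\xi=-\int\Big(\frac A{\widetilde S}-\frac AS\Big)d\widetilde F-\int\frac AS\,d(\widetilde F-F).
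\]
The first integral is $O_p(\zeta^{7/6})$ by \eqref{eq:b}. On $\{G<1/m\}$ we have $b\le\zeta m^{-1/8}G^{-7/8}$, so this region contributes $O_p(m^{-5/8})$ to the second integral.

The rest of the second integral is $m^{-2}\sum_{i,l}h^\circ(D_i,D_l)$, where $h^\circ=h-\E_1h$ and
\[
h(D_1,D_2)=\Delta_1\ind\{G(Y_1)\ge1/m\}\,\frac{\ind(Y_2\ge Y_1)e^{\beta^\top X_2}\{X_2-\Xb(Y_1)\}}{S(Y_1)}.
\]
As $\E_2h=0$, the kernel $h^\circ$ is centered in each argument. By \eqref{eq:rank}, both $\E\|h(D_1,D_2)\|^2$ and $\E\|h(D_1,D_1)\|$ are at most $C\log(em)$. Off-diagonal terms belonging to different unordered pairs are orthogonal. The double sum is therefore $O_p\{\log(em)/m\}$, which proves the expansion.

\step{Step 3: Second moment of $\xi$.}
Let $h_x(t)=\{x-\Xb(t)\}/S(t)$, and let $\widetilde h_x$ be its empirical version. At sample times, Step~1 gives $\|\widetilde h_x-h_x\|\le Cb/\widetilde G$. Since $b$ is nondecreasing,
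\[
\Big\|\int_{[0,y]}(\widetilde h_x-h_x)\,d\widetilde F\Big\|\le Cb(y)\widetilde\Lambda(y).
\]
The function $h_x$ is left-continuous, and \eqref{eq:ratio} gives $\|h_x(t')-h_x(t)\|\le C\{1/G(t')-1/G(t)\}$ for $t<t'$. By \eqref{eq:zeta}, $|(\widetilde F-F)((t,y])|\le2\zeta G(t+)^{1/4}$. Write $h_x(t)=h_x(0)+\int_{[0,t)}dh_x$ and apply Fubini's theorem:
\begin{align*}
\Big\|\int_{[0,y]}h_x\,d(\widetilde F-F)\Big\|
&\le C\zeta+C\zeta\int_{[0,y)}G(t+)^{1/4}\,d(1/G)(t)\\
&\le C\zeta+C\zeta\int_1^{1/G(y)}z^{-1/4}\,dz\le Cb(y).
\end{align*}
Thus $\|\widetilde\xi-\xi\|\le Cb(Y)\{1+\widetilde\Lambda(Y)\}$ at every sample record. With \eqref{eq:xi}, this gives
\[
\|V_{\widetilde P}-\E_{\widetilde P}\,\xi^{\otimes2}\|\le C\zeta\,\E_{\widetilde P}\big[G(Y)^{-3/4}\{1+\Lambda(Y)+\widetilde\Lambda(Y)\}^2\big].
\]
The last expectation is $O_p(1)$, by H\"older's inequality with exponents $7/6$ and $7$, and by \eqref{eq:xi} for both $P$ and $\widetilde P$. Finally, $\E_{\widetilde P}\,\xi^{\otimes2}-V_P=O_p(m^{-1/2})$ because $\E_P\|\xi\|^4\le C$.
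\end{proof}

\subsection{Proof of Theorem~\ref{thm:corr} (Corrected inference)}

\begin{proof}
Given the two lemmas, the argument follows that of \citet{liu}. By Lemma~\ref{lem:coup} and \eqref{eq:UJB}, the coefficient, information and covariance of $\widehat P_n$ converge in probability to those of $P_0$. Condition on the original data and the generator, and apply Lemma~\ref{lem:samp} at $b=\beta(\widehat P_n)$. The function $\xi_{\widehat P_n,b}$ has mean zero under $\widehat P_n$. By \eqref{eq:root} and Taylor expansion,
\begin{equation}\label{eq:exp}
\begin{aligned}
\beta(\widehat P_{n,m})-\beta(\widehat P_n)&=J_{\widehat P_n}(b)^{-1}\E_{\widehat P_{n,m}}\xi_{\widehat P_n,b}+o_p(m^{-1/2}),\\
\Sigma(\widehat P_{n,m})-\Sigma(\widehat P_n)&=O_p(m^{-1/2}).
\end{aligned}
\end{equation}
The same statements hold for $P_n$ and $P_0$, with $n$ in place of $m$.

The third moments of $\xi$ are uniformly bounded by \eqref{eq:xi}. Lyapunov's theorem shows that $\sqrt n\{\beta_j(P_n)-\beta_{0,j}\}$ and $\sqrt m\{\beta_j(\widehat P_{n,m})-\beta_j(\widehat P_n)\}$ both converge to $N(0,\Sigma_{jj}(P_0))$. The second convergence holds conditionally, with a nonrandom limit, so the two variables are asymptotically independent. By \eqref{eq:root}, $\|\beta(\widehat P_n)-\beta(P_n)\|\le Cc_n=o_p(s_{n,m})$ with probability tending to one. Add the three differences, divide by $s_{n,m}$, and apply Slutsky's theorem along subsequences on which $n/(n+m)$ converges.
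\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal} (Inferential fidelity after calibration)}

\begin{proof}
Write $\widetilde P=\widehat P_{n,m}$, $\overline P=\overline P_{n,m}$ and $\delta_n=\sigma_n+n^{-1/2}+m^{-1/2}$. Unless stated otherwise, Cox quantities are evaluated at $q=\beta(P_n)$.

\step{Step 1: A feasible point of small cost.}
By \eqref{eq:exp}, which does not use the condition on $c_n$, we have $\|\beta(\widetilde P)-q\|=O_p(\delta_n)$. Hence $U_{\widetilde P}=O_p(\delta_n)$ by \eqref{eq:conv}. Lemma~\ref{lem:samp} and \eqref{eq:UJB} show that $B_{\widetilde P}\to B_{P_0}(\beta_0)$ and $J_{\widetilde P}\to J_{P_0}(\beta_0)$ in probability. Thus $\lambda=B_{\widetilde P}^{-1}U_{\widetilde P}=O_p(\delta_n)$. When $2K\|\lambda\|\le1$, define $z_i^*\in[0,1]$ by
\[
1-z_i^*=\frac{1-\lambda^\top R_i}{1+2K\|\lambda\|}.
\]
This point is feasible because $U_{\widetilde P}-B_{\widetilde P}\lambda=0$. Also $z_i^*\le4K\|\lambda\|$ and $\E_{\widetilde P}\Lambda_{\widetilde P}(Y)\le1$. The optimal value $\chi$ of the program is therefore at most $8K\|\lambda\|=O_p(\delta_n)$. The fraction of changed records is at most $\chi$.

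\step{Step 2: The coefficient.}
The program has $p$ equality constraints, so a vertex has at most $p$ coordinates in $(0,1)$. Changing event indicators does not change the risk sets or the residuals $R_i$. By the constraint,
\[
U_{\overline P}=\frac1m\sum_{i\in\mathcal E:\,z_i<1}R_i=\frac1m\sum_{i\in\mathcal E:\,0<z_i<1}z_iR_i,\qquad\text{so}\qquad\|U_{\overline P}\|\le\frac{2Kp}m.
\]
Moreover, $\|J_{\overline P}-J_{\widetilde P}\|\le K^2\chi$. Part~(i) now follows from \eqref{eq:root}.

\step{Step 3: The covariance.}
Since $\Lambda_{\overline P}\le\Lambda_{\widetilde P}$, the values of $\xi$ at record $l$ before and after calibration are both bounded by $C\{1+\Lambda_{\widetilde P}(Y_l)\}$. With $z_l=0$ for $l\notin\mathcal E$, their difference is at most
\[
C\,\ind(z_l=1)+\frac Cm\sum_{i:\,z_i=1}\frac{\ind(Y_l\ge Y_i)}{G_{\widetilde P}(Y_i)}.
\]
By \eqref{eq:iter},
\[
\E_{\widetilde P}[\ind(Y\ge t)\{1+\Lambda_{\widetilde P}(Y)\}]\le G_{\widetilde P}(t)\{2+\Lambda_{\widetilde P}(t)\}.
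\]
Multiplying the bounds on the values and on their difference, and averaging over $l$, gives $\|V_{\overline P}-V_{\widetilde P}\|\le C\chi$. By Step~2 and Lipschitz continuity in $\beta$, $\Sigma(\overline P)-\Sigma(\widetilde P)=O_p(\delta_n)$. Then \eqref{eq:exp} yields $\Sigma(\overline P)-\Sigma(P_n)=O_p(\delta_n)$.

\step{Step 4: The Wald statistics.}
Under the null, $Z_{\mathrm{real},j}\xrightarrow{d}N(0,1)$. Therefore
\[
Z_{\mathrm{cal},j}-Z_{\mathrm{real},j}
=\frac{\sqrt n\{\beta_j(\overline P)-q_j\}}{\Sigma_{jj}(\overline P)^{1/2}}
+Z_{\mathrm{real},j}\Big\{\frac{\Sigma_{jj}(P_n)^{1/2}}{\Sigma_{jj}(\overline P)^{1/2}}-1\Big\}
=O_p\Big(\frac{\sqrt n}m+\delta_n\Big).
\]
Since $2m^{-1/2}\le n^{-1/2}+\sqrt n/m$, this is the rate in~(ii). The two-sided normal $p$-value is a Lipschitz function of the statistic, so it obeys the same bound.
\end{proof}

\end{document}
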